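# A Short Proof of Equilibrium Uniqueness and Convergence for Distributed Power Splitting in SWIPT Relay Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the power splitting game of Chen, Li, Jiang, Ma and Vucetic for simultaneous wireless information and power transfer (SWIPT) in relay interference channels. Their main theorem concerns networks with amplify-and-forward (AF), decode-and-forward (DF) or mixed relays in which every link has nonzero source power and nonzero gains on its own two hops. It states that the game has exactly one Nash equilibrium (NE), and that simultaneous best-response updates converge to it from every initial point. We give a short, self-contained proof. Under either protocol, a best response sets the second-hop signal-to-interference-plus-noise ratio (SINR) equal to a target that decreases with the splitting ratio. This yields a single comparison between best responses, from which existence, uniqueness and convergence follow. No fixed-point theorem is invoked, and the best responses are never differentiated. The proof also shows that the convergence is geometric, with a factor that depends on the channels.

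**Index Terms**—SWIPT, relay interference channel, power splitting, Nash equilibrium, best response, geometric convergence.

## I. Introduction

A radio signal carries both data and energy, and SWIPT seeks to use the two together [1]. One receiver design for this purpose divides the incoming power between an energy harvester and an information receiver [2]. Nasir *et al.* [3] applied this design to a relay that forwards with the energy it has harvested. When several such relays share a frequency band, their splitting ratios are coupled, because a relay that harvests more also interferes more.

Chen *et al.* [4] modeled this coupling as a non-cooperative game in which each link maximizes its own rate. They proved that the NE exists, is unique, and attracts the best-response iteration. For existence, they establish quasi-concavity and apply Glicksberg's theorem [5]. For uniqueness and convergence, they solve two quadratic equations for the best responses, check that each solution is a standard function, and apply Yates' theorem [6]. The DF check is the longest step, and uses first, second and mixed derivatives of an expression containing a square root. We know of no other proof of their theorem.

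The power control literature supplies several related ideas. Gupta [7] studied *soft dropping*, in which a user is designed to lower its SINR target as its power grows, and proved convergence of the resulting algorithm. Huang and Yates [8] established geometric convergence for minimum power assignment. Feyzmahdavian *et al.* [9] obtained rates from contraction in weighted maximum norms, and showed that a standard function alone does not guarantee a geometric rate. Piotrowski and Cavalcante [10] proved geometric convergence for continuous positive concave mappings that have a fixed point.

In this paper, we observe that a rate-maximizing relay, whether AF or DF, follows a soft dropping rule. Once the optimality condition is written in this form, there is no need to solve it. The decreasing target [7], the monotone iteration from zero [6] and the weighted maximum norm [9] are known devices, and the DF optimality condition already appears in [4, App. D]. Our contribution is the common form for both protocols and the short argument it allows. No result from these works is assumed. For the model of [4], with nonzero source powers and own-link gains, we obtain the following:

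- The AF and DF best responses satisfy one type of equation. It implies that a best response moves in the same direction as the interference-plus-noise power, and by no larger a factor.
- This comparison proves existence, uniqueness and global convergence for pure and hybrid networks of any size, with no restriction on the strength of the interference.
- The same comparison bounds the convergence factor by the largest share of interference in the interference-plus-noise power at a destination, evaluated at the NE. No rate is given in [4].

Section II recalls the model. Section III treats pure networks, and Section IV hybrid ones. Section V works out an example, and Section VI concludes.

## II. System Model

We use the model of [4]. There are $N$ links $S_i\to R_i\to D_i$, indexed by $\mathcal N=\{1,\dots,N\}$. Source $S_i$ transmits with power $P_i$. The gain from $S_i$ to $R_j$ is $g_{ij}$, the gain from $R_i$ to $D_j$ is $h_{ij}$, and the noise power is $\sigma^2>0$. Relay $R_i$ harvests a fraction $\rho_i\in[0,1]$ of its received power with efficiency $\eta\in(0,1]$, and spends all of it on forwarding. The set of profiles $\boldsymbol\rho=(\rho_1,\dots,\rho_N)$ is $\mathcal A=[0,1]^N$. Define

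$$
X_i=\frac{P_i|g_{ii}|^2}{\sigma^2},\qquad
Y_i=\sum_{j\ne i}\frac{P_j|g_{ji}|^2}{\sigma^2},\qquad
Z_i=\eta(X_i+Y_i)|h_{ii}|^2 .
$$

The normalized interference and interference-plus-noise powers at $D_i$ are

$$
W_i(\boldsymbol\rho)=\sum_{j\ne i}a_{ij}\rho_j,\qquad I_i(\boldsymbol\rho)=1+W_i(\boldsymbol\rho), \tag{1}
$$

where $a_{ij}=\eta(X_j+Y_j)|h_{ji}|^2\ge0$. Neither depends on $\rho_i$.

*Throughout the paper, $X_i>0$ and $Z_i>0$ for every $i$.* This assumption is implicit in [4]. A link that violates it has rate zero at every profile, so all of its ratios are equally good. The cross gains are arbitrary and may vanish.

### A. AF Relaying

A link with an AF relay has end-to-end SINR

$$
\gamma_i=\frac{\rho_i(1-\rho_i)X_iZ_i}{\rho_i(1-\rho_i)Y_iZ_i+(1-\rho_i)(X_i+Y_i)I_i+\rho_iZ_i+I_i}. \tag{2}
$$

### B. DF Relaying

A link with a DF relay is limited by its weaker hop:

$$
\gamma_i=\min\left\{\frac{(1-\rho_i)X_i}{(1-\rho_i)Y_i+1},\ \frac{\rho_iZ_i}{I_i}\right\}. \tag{3}
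$$

In both cases the achievable rate is $u_i=\frac12\log(1+\gamma_i)$.

## III. Distributed Power Splitting for Pure Networks

In a pure network, all relays use the same protocol. The games $\mathcal G_{AF}$ and $\mathcal G_{DF}$ have the following ingredients:

- *Players:* the links $i\in\mathcal N$.
- *Actions:* the ratios $\rho_i\in[0,1]$.
- *Utilities:* the rates $u_i$, computed from (2) or (3), respectively.

A (pure-strategy) NE is a profile at which every link's ratio maximizes its rate, given the other ratios. We analyze the two games together.

### A. Best Response Functions

Put $K_i=X_i+Y_i+1$, and define the *target* of link $i$ for $0<r<1$ by

$$
T_i(r)=\begin{cases}
\dfrac{K_i(1-r)^2}{r}-r, & \text{if } R_i \text{ uses AF},\\[3mm]
\dfrac{X_i}{Y_i+1/(1-r)}, & \text{if } R_i \text{ uses DF}.
\end{cases} \tag{4}
$$

Both expressions are strictly decreasing in $r$, and neither involves the other links' ratios.

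**Lemma 1.** *For every $\boldsymbol\rho\in\mathcal A$, link $i$ has a unique best response $r=\mathcal B_i(\boldsymbol\rho)$. It lies in $(0,1)$ and satisfies*

$$
\frac{rZ_i}{I_i(\boldsymbol\rho)}=T_i(r). \tag{5}
$$

*Proof:* See Appendix A.

The left side of (5) is the second-hop SINR. A relay that meets more interference therefore harvests more, but settles for a lower second-hop SINR. The next lemma makes this precise.

**Lemma 2.** *For all $\boldsymbol\rho,\boldsymbol\rho'\in\mathcal A$, the ratio $\mathcal B_i(\boldsymbol\rho)/\mathcal B_i(\boldsymbol\rho')$ lies in the closed interval with endpoints $1$ and $I_i(\boldsymbol\rho)/I_i(\boldsymbol\rho')$.*

*Proof:* See Appendix B.

Write $\boldsymbol{\mathcal B}=(\mathcal B_1,\dots,\mathcal B_N)$. Since best responses are unique, the NEs are exactly the fixed points of $\boldsymbol{\mathcal B}$.

### B. Existence of the Nash Equilibrium

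**Proposition 1.** *Each of the games $\mathcal G_{AF}$ and $\mathcal G_{DF}$ has a NE $\boldsymbol\rho^*\in(0,1)^N$.*

*Proof:* See Appendix C.

### C. Uniqueness of the Nash Equilibrium

Fix such a NE $\boldsymbol\rho^*$, and set

$$
\|\mathbf v\|=\max_j\frac{|v_j|}{\rho_j^*},\qquad
q=\max_i\frac{W_i(\boldsymbol\rho^*)}{1+W_i(\boldsymbol\rho^*)}<1. \tag{6}
$$

Thus $\|\boldsymbol\rho-\boldsymbol\rho^*\|$ is the largest relative error of any link. The inequality $q<1$ holds because of the noise.

**Proposition 2.** *In either game, every $\boldsymbol\rho\in\mathcal A$ satisfies*

$$
\|\boldsymbol{\mathcal B}(\boldsymbol\rho)-\boldsymbol\rho^*\|\le q\,\|\boldsymbol\rho-\boldsymbol\rho^*\|. \tag{7}
$$

*In particular, $\boldsymbol\rho^*$ is the only NE.*

*Proof:* See Appendix D.

### D. Distributed Algorithm

The algorithm of [4] is the simultaneous best-response iteration.

> **Algorithm 1.** Start from any $\boldsymbol\rho(0)\in\mathcal A$. For $t=0,1,2,\dots$, every link $i$ sets $\rho_i(t+1)=\mathcal B_i(\boldsymbol\rho(t))$.

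**Proposition 3.** *In either game and from any initial point, Algorithm 1 converges to the unique NE, and*

$$
\|\boldsymbol\rho(t)-\boldsymbol\rho^*\|\le q^{\,t}\,\|\boldsymbol\rho(0)-\boldsymbol\rho^*\|,\qquad t\ge1. \tag{8}
$$

*Proof:* Apply (7) $t$ times. ∎

The proofs do not need explicit best responses, but an implementation does. Solving (5) in $(0,1)$ gives, with the index $i$ omitted,

$$
\mathcal B^{AF}=\frac{\sqrt{KI}}{\sqrt{KI}+\sqrt{Z+I}},\qquad
\mathcal B^{DF}=\frac{2XI}{L+\sqrt{L^2-4XYZI}},
$$

where $L=XI+YZ+Z$. The DF value is the root in $(0,1)$ of $YZr^2-Lr+XI$, which is positive at $0$ and negative at $1$. These formulas agree with [4, Eqs. (18), (19)]. In this form, the DF formula also covers $Y=0$.

## IV. Extension to Hybrid Network

In the hybrid game $\mathcal G_{HD}$ of [4], each link has its own fixed protocol, and its rate is computed from (2) or (3) accordingly. The interference is still given by (1), since the transmit power of a relay does not depend on its protocol.

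**Corollary 1.** *Suppose that $X_i,Z_i>0$ for all $i$. For every assignment of AF and DF protocols to the relays, $\mathcal G_{HD}$ has exactly one NE. Algorithm 1 converges to it from every point of $\mathcal A$ and satisfies (8).*

*Proof:* Lemmas 1 and 2 concern one link at a time and make no assumption on the protocols of the others. The proofs of Propositions 1–3 use only these lemmas and (1), so they apply unchanged. ∎

Propositions 1–3 and Corollary 1 contain the existence, uniqueness and convergence statements of [4, Props. 1–4 and Cor. 1], including the convergence of the hybrid algorithm given there.

## V. Numerical Example

The bound (8) can be compared with an exactly solvable network. Take two DF links with $\sigma^2=P_i=|g_{ii}|^2=1$, $\eta=1/2$ and $g_{12}=g_{21}=0$. Let $|h_{ij}|^2=2m(m-1)$ for all $i,j$, where $m>1$. Then $X_i=1$, $Y_i=0$ and $Z_i=a_{12}=a_{21}=m(m-1)$, so (5) gives $\mathcal B_i=I_i/(I_i+Z_i)$. The NE is $(1/m,1/m)$, and $q=1-1/m$.

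For $m=2$ and $\boldsymbol\rho(0)=\mathbf 0$, the iterates are as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\rho_1(t)=\rho_2(t)$ | 0 | 1/3 | 5/11 | 21/43 | 85/171 |
| Relative error | 1 | 1/3 | 1/11 | 1/43 | 1/171 |
| Bound (8) | 1 | 1/2 | 1/4 | 1/8 | 1/16 |

For general $m$, the slope of each best response at the NE is $Z_i^2/(I_i+Z_i)^2=(1-1/m)^2$, which tends to $1$ as $m\to\infty$. Hence, for DF networks, the factor $q$ in (7) cannot be replaced by a channel-independent constant less than $1$.

## VI. Conclusions

We gave an elementary proof that the power splitting game of [4], with nonzero source powers and own-link gains, has a unique NE that attracts the best-response iteration from every initial point. The proof rests on two facts. Each relay tracks a decreasing SINR target, and interference makes up only part of the interference-plus-noise power. Both hold for any mixture of AF and DF relays, and together they give a geometric rate of convergence.

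## Appendix

### A. Proof of Lemma 1

Omit the index $i$, and regard $\gamma$ as a function of the link's own ratio $r$, with $I$ fixed. Maximizing the rate is the same as maximizing $\gamma$. Under both protocols, $\gamma$ vanishes at $r=0$ and $r=1$ and is positive in between.

*AF:* The denominator of (2) equals $r(1-r)YZ+(1-r)KI+r(Z+I)$. Hence, on $(0,1)$,

$$
\frac{XZ}{\gamma}=YZ+\frac{KI}{r}+\frac{Z+I}{1-r}.
$$

The right side is strictly convex and tends to infinity at both endpoints. It therefore has a unique minimizer, at which $(Z+I)r^2=KI(1-r)^2$. Dividing by $rI$ gives (5).

*DF:* The first term in (3) equals $T(r)$ on $(0,1)$ and decreases strictly to $0$ at $r=1$. The second increases strictly from $0$ at $r=0$. Both are continuous, so they cross exactly once, at a point of $(0,1)$. Their minimum is largest there and only there. The crossing condition is (5). ∎

In both cases $\gamma$ first increases and then decreases, so this also recovers the quasi-concavity of the utilities shown in [4].

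### B. Proof of Lemma 2

Let $r=\mathcal B_i(\boldsymbol\rho)$ and $r'=\mathcal B_i(\boldsymbol\rho')$. By (5), $T_i(r)$ and $T_i(r')$ are positive, and

$$
\frac{I_i(\boldsymbol\rho)}{I_i(\boldsymbol\rho')}=\frac{r}{r'}\cdot\frac{T_i(r')}{T_i(r)}.
$$

Since $T_i$ is decreasing, the two factors on the right are both at least $1$ or both at most $1$. The first factor therefore lies between $1$ and their product. ∎

### C. Proof of Proposition 1

Each $I_i$ is positive, continuous and nondecreasing in every coordinate. By Lemma 2, so is each $\mathcal B_i$. The sequence $\mathbf 0,\ \boldsymbol{\mathcal B}(\mathbf 0),\ \boldsymbol{\mathcal B}(\boldsymbol{\mathcal B}(\mathbf 0)),\dots$ is thus coordinatewise nondecreasing in $\mathcal A$, and has a limit $\boldsymbol\rho^*\in\mathcal A$. Continuity gives $\boldsymbol\rho^*=\boldsymbol{\mathcal B}(\boldsymbol\rho^*)$, which lies in $(0,1)^N$ by Lemma 1. ∎

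### D. Proof of Proposition 2

Apply Lemma 2 with $\boldsymbol\rho'=\boldsymbol\rho^*$, and use $|\rho_j-\rho_j^*|\le\rho_j^*\|\boldsymbol\rho-\boldsymbol\rho^*\|$. For every $i$,

$$
\left|\frac{\mathcal B_i(\boldsymbol\rho)}{\rho_i^*}-1\right|
\le\left|\frac{I_i(\boldsymbol\rho)}{I_i(\boldsymbol\rho^*)}-1\right|
=\frac{\bigl|\sum_{j\ne i}a_{ij}(\rho_j-\rho_j^*)\bigr|}{1+W_i(\boldsymbol\rho^*)}
\le\frac{W_i(\boldsymbol\rho^*)}{1+W_i(\boldsymbol\rho^*)}\,\|\boldsymbol\rho-\boldsymbol\rho^*\|.
$$

Taking the maximum over $i$ gives (7). If $\boldsymbol\rho$ is also a NE, then (7) reads $\|\boldsymbol\rho-\boldsymbol\rho^*\|\le q\|\boldsymbol\rho-\boldsymbol\rho^*\|$. Since $q<1$, this forces $\boldsymbol\rho=\boldsymbol\rho^*$. ∎
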